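\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{rules}{Rule}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}

\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\idx}{idx}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\noindent{\Large\bf Selecting fixed points of combinatorial threshold-linear networks by adding neurons}

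\medskip
\noindent Claude. Autonomous unpublished manuscript
\vspace{.25in}

\noindent{\bf Abstract.}
When a combinatorial threshold-linear network (CTLN) is embedded in a larger one, some of its fixed points die and new ones usually appear. We ask which families of its fixed points can be made the \emph{entire} fixed point set of a larger CTLN. There are two evident obstructions: the family must be closed under the survival rules for a single added node, and its indices must sum to $+1$. We prove that there are no others, for generic legal parameters (including all those with $\delta/\varepsilon$ rational). The larger graph needs no new bidirectional edges. If a closed family has index sum $s$, then the least number of new fixed points that must accompany it is exactly $|1-s|$. For the same parameters, we determine which fixed points can be made unique. For a uniform in-degree motif, this is possible precisely when the motif is strongly connected and has an odd number of real adjacency eigenvalues greater than $-\delta/(\varepsilon+\delta)$.

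\tableofcontents

\section{Introduction}

A threshold-linear network (TLN) $(W,b)$ on $n$ neurons is the dynamical system
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+b_i\Big]_+,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
where $[y]_+=\max\{y,0\}$. All TLNs in this paper are \emph{competitive with positive inputs}: $W_{ij}\le 0$, $W_{ii}=0$ and $b_i>0$. The \emph{combinatorial} TLN (CTLN) of a simple directed graph $G$, introduced in \cite{MDIC}, has $b_i=\theta$ and, for $i\neq j$,
\[
W_{ij}=\begin{cases}-1+\varepsilon&\text{if } j\to i \text{ in } G,\\ -1-\delta&\text{otherwise.}\end{cases}
\]
The parameters are always taken in the \emph{legal range} $\theta>0$, $\delta>0$, $0<\varepsilon<\delta/(1+\delta)$. We write $\FP(G)$, or $\FP(W,b)$, for the set of supports of the fixed points.

Curto, Geneson and Morrison \cite{CGM} developed graph rules for finding $\FP(G)$, which have since been extended and used to study attractors \cite{CM,PACM,PMMC}. Two principles run through their work. The first is local: a fixed point of an induced subgraph survives in a larger graph exactly when it survives each added node separately. The second is global: each fixed point has an index $\pm1$, and by the parity theorem these indices sum to $+1$. Some motifs cannot be pulled apart by any embedding. For instance, if a disjoint union survives, then so do all of its components \cite[Section 5.4]{CGM}.

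In this paper we ask whether these two principles are the only constraints on what an embedding can do. Suppose that we want to keep a family $\cF\subseteq\FP(G)$ and erase all other fixed points. We may add neurons, but we may not alter $G$. When is there a graph $H$ with $\FP(H)=\cF$? It is easy to kill an unwanted fixed point, for example by giving it a target. The difficulty is that the added nodes create fixed points of their own, which must be killed in turn.

We show that, for generic parameters, $H$ exists if and only if $\cF$ is closed under single-node survival rules and has index sum $+1$ (Theorem~\ref{thm:selection}). This is a converse to the parity theorem. If a closed family has the wrong index sum, then the number of additional fixed points required by parity is also sufficient (Theorem~\ref{thm:extra}). No new bidirectional edges are needed, so an oriented $G$ yields an oriented $H$. When the hypotheses hold uniformly on a compact interval of legal ratios $\delta/\varepsilon$, one graph $H$ works on the whole interval (Theorem~\ref{thm:uniform}).

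The closest earlier work is in game theory. Von Schemde and von Stengel \cite{vSvS} proved that an equilibrium of a nondegenerate bimatrix game has index $+1$ if and only if it can be made unique by adding strategies. Balthasar \cite{Bal} treated symmetric games, and Govindan, Laraki and Pahl \cite{GLP1} treated any number of players. In \cite{GLP2}, several equilibria and their indices are prescribed at once, by duplicating strategies and perturbing payoffs. All of these results use freely chosen real payoffs. A new node of a CTLN sees the old ones only through a set of edges, and in this setting the index criterion is false: the independent set on three nodes has index $+1$, yet it can never be the only fixed point. From \cite{GLP1} we take the plan of cancelling unwanted equilibria with Hopf's extension theorem and then discretizing the resulting state-dependent perturbation. What is new here is the exact obstruction for graphs, and a construction that carries out the cancellation with unweighted, one-directional edges.

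The paper is organized as follows. Section~\ref{sec:background} sets up the fixed point conditions and defines closed families. Section~\ref{sec:selection} states the selection theorems and gives examples, and Section~\ref{sec:rules} derives graph rules from them. The main proofs come last. Section~\ref{sec:fields} turns the index condition into a feedback function, and Section~\ref{sec:circuits} implements this function with a graph.

\section{Fixed points and survival}\label{sec:background}

\subsection{A normal form}

A subscript $\sigma$ denotes restriction to the indices in $\sigma$. We write $\one$ for the all-ones vector, $J=\one\one^{\top}$, $|\cdot|$ for the Euclidean norm, and $x(T)=\sum_{i\in T}x_i$. A fixed point $x$ of \eqref{eq:tln} with support $\sigma$ is \emph{regular} if $\det(I-W_\sigma)\ne0$ and $(Wx+b)_k<0$ for all $k\notin\sigma$. Its \emph{index} is $\idx(\sigma)=\sgn\det(I-W_\sigma)$. In a network that is nondegenerate in the sense of \cite{CGM}, every fixed point is regular.

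It is convenient to rescale fixed points as follows.

\begin{definition}[equilibrium]
Let $M$ be a nonnegative square matrix with no zero column. Given $x\ge0$, we call $(Mx)_i$ the \emph{drive} of unit $i$, and say that $i$ is \emph{active} if $x_i>0$ and \emph{silent} otherwise. An \emph{equilibrium} of $M$ is a nonzero $x\geq 0$ for which every unit has drive at most $1$ and every active unit has drive exactly $1$. An equilibrium with support $\sigma$ is \emph{regular} if $\det M_\sigma\ne0$ and every silent unit has drive less than $1$. Its \emph{index} is $-\sgn\det(-M_\sigma)$.
\end{definition}

Up to scale, these are the symmetric Nash equilibria of the symmetric game with payoff matrix $M$. The next lemma is a standard rank-one reduction (compare \cite[Lemma 2.1]{Gen}).

\begin{lemma}[normal form]\label{lem:normal}
Let $(W,b)$ be a TLN and put $C=\diag(b)^{-1}(I-W)$. Suppose $C=\lambda(cJ-M)$, where $\lambda,c>0$ and $M$ is nonnegative with no zero column. Then positive rescaling gives a bijection between fixed points of $(W,b)$ and equilibria of $M$. It preserves regularity and index.
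\end{lemma}

\begin{proof}
A vector $x\ge0$ is a fixed point exactly when $Cx\ge\one$, with equality on $\supp x$. Since $C$ is nonnegative with positive diagonal, a nonzero $x\geq0$ is a positive multiple of a fixed point exactly when every $i\in\supp x$ minimizes $(Cx)_i$. This says that every $i\in\supp x$ maximizes $(Mx)_i$, which means that $x$ is a positive multiple of an equilibrium. Strictness of the inequalities off the support is preserved.

If $x$ is an equilibrium with support $\sigma$, then $M_\sigma x_\sigma=\one$, and so
\[
cJ-M_\sigma=-M_\sigma(I-c\,x_\sigma\one^{\top}).
\]
The last factor has determinant $1-c\,x(\sigma)=-(Cx)_i/\lambda<0$, where $i\in\sigma$. Hence $\sgn\det(I-W_\sigma)=-\sgn\det(-M_\sigma)$.
\end{proof}

Every TLN has such a form, with $\lambda=1$ and $c$ large. For a CTLN there is a better choice. Let $A$ be the adjacency matrix of $G$, with $A_{ij}=1$ if $j\to i$. Then
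\begin{equation}\label{eq:ctln}
I-W=(1+\delta)J-(\varepsilon+\delta)(A+tI),\qquad t=\frac{\delta}{\varepsilon+\delta}\in\big(\tfrac12,1\big).
\end{equation}
From now on $t$ denotes this parameter, and we identify the fixed points of $G$ with the equilibria of $M=A+tI$. A regular one is determined by its support $\sigma$, and is denoted $x^\sigma$.

We say that the parameters are \emph{generic} if $t$ is not an algebraic integer. This excludes only countably many ratios $\delta/\varepsilon$, none of them rational. In particular, the commonly used values $\varepsilon=0.25$, $\delta=0.5$ are generic.

\begin{lemma}\label{lem:generic}
For generic parameters, every fixed point $x$ of every graph is regular, and $x(T)\ne1$ for every set of nodes $T$.
\end{lemma}

\begin{proof}
No integer matrix has $-t$ as an eigenvalue. So $M_\sigma$ is invertible for $\sigma=\supp x$. If $\chi\in\RR^\sigma$ is the indicator vector of $T\cap\sigma$, then
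\[
(1-x(T))\det M_\sigma=\det(A_\sigma-\one\chi^{\top}+tI)\neq0.
\]
The drive of a silent node has the form $x(T)$, so it is less than $1$.
\end{proof}

\subsection{Index and parity}

For a family $\cF$ of regular fixed points, let $\idx(\cF)=\sum_{\sigma\in\cF}\idx(\sigma)$.

\begin{theorem}[parity \cite{CGM,MDIC}]\label{thm:parity}
If all fixed points of a TLN are regular, then $\idx(\FP(W,b))=1$.
\end{theorem}

The theorem is stated in \cite{CGM} for nondegenerate networks. The version above is recovered in Section~\ref{sec:degree}, as a by-product of a degree computation.

\subsection{Closed families}

An \emph{extension} of $G$ is a graph $H$ containing $G$ as an induced subgraph. A vector $x$ supported on the nodes of $G$ is a fixed point of $H$ exactly when it is a fixed point of $G$ and $x(T_k)\le1$ for each new node $k$, where $T_k$ is the set of in-neighbors of $k$ in $G$. This motivates the following terms.

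\begin{definition}[closed family]
Let $G$ be a graph on $[n]$. A set $T\subseteq[n]$ \emph{kills} a fixed point $x$ if $x(T)>1$, and \emph{spares} it if $x(T)<1$. For generic parameters, a family $\cF\subseteq\FP(G)$ is \emph{closed} if each $\tau\in\FP(G)\setminus\cF$ is killed by some set that spares every member of $\cF$.
\end{definition}

The list of sets that kill $\sigma$ is its \emph{survival rule} in the sense of \cite{CGM}. Thus closedness can be checked from the survival rules alone. For every extension $H$, the family of survivors $\FP(H)\cap\FP(G)$ is closed, as witnessed by the sets $T_k$.

Let $N(i)$ be the set of in-neighbors of $i$ in $G$, and let $N[i]=N(i)\cup\{i\}$.

\begin{lemma}[neighborhoods]\label{lem:nbhd}
Let $x$ be a fixed point of $G$. If $x_i>0$, then $N(i)$ spares $x$ and $N[i]$ kills $x$. If $x_i=0$ and $x$ is regular, then both sets spare $x$.
\end{lemma}

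\begin{proof}
If $x_i>0$, then $x(N(i))=1-tx_i$ and $x(N[i])=1+(1-t)x_i$. If $x_i=0$, both sums equal the drive of $i$.
\end{proof}

\section{Selection theorems}\label{sec:selection}

\subsection{Selection in CTLNs}

Our main result says that survival rules and parity are the only obstructions to selecting a family of fixed points.

\begin{theorem}[selection]\label{thm:selection}
Fix generic parameters. Let $G$ be a graph and $\cF\subseteq\FP(G)$. Then
\[
\FP(H)=\cF\text{ for some extension $H$ of $G$}\quad\Leftrightarrow\quad \cF\text{ is closed and }\idx(\cF)=1.
\]
In this case, $H$ can be chosen to have no bidirectional edges other than those of $G$.
\end{theorem}

When the index sum is wrong, we can say exactly how many new fixed points are unavoidable.

\begin{theorem}[extra fixed points]\label{thm:extra}
Fix generic parameters, and let $\cF\subseteq\FP(G)$ be closed. Among all extensions $H$ with $\FP(H)\cap\FP(G)=\cF$, the minimum of $|\FP(H)\setminus\cF|$ is $|1-\idx(\cF)|$. It is attained with no new bidirectional edges.
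\end{theorem}

The proof of Theorem~\ref{thm:extra} is in Section~\ref{sec:unions}. Both results rest on the following theorem, which allows a range of parameters and does not assume that they are generic. We prove it in Section~\ref{sec:proof-uniform}.

\begin{theorem}[uniform selection]\label{thm:uniform}
Let $G$ be a graph on $[n]$ and let $\frac12<t_0\le t_1<1$. Let $\cF$ be a family of sets, each of which supports a regular fixed point of $G$ for all $t\in[t_0,t_1]$. Let $\cT$ be the collection of sets that spare all these fixed points for all $t\in[t_0,t_1]$. Suppose that
\begin{itemize}
\item[(a)] for each $t\in[t_0,t_1]$, every other fixed point of $G$ is killed by a member of $\cT$, and
\item[(b)] $\idx(\cF)=1$, or $\cF$ contains a singleton.
\end{itemize}
Then there is an extension $H$, with no new bidirectional edges, such that $\FP(H)=\cF$ for all $t\in[t_0,t_1]$.
\end{theorem}

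The indices in (b) are constant on $[t_0,t_1]$, by regularity. Combining the theorem with parity, we see that a closed family containing a singleton automatically has index sum $1$.

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
If $\FP(H)=\cF$, then $\cF$ is a family of survivors, so it is closed. All fixed points of $H$ are regular by Lemma~\ref{lem:generic}, and $\idx(\sigma)$ depends only on the subgraph induced on $\sigma$. Hence $\idx(\cF)=1$ by parity. The converse is Theorem~\ref{thm:uniform} with $t_0=t_1$.
\end{proof}

\subsection{Selection in general TLNs}

The closure condition disappears if the new neurons may have arbitrary weights. An \emph{extension} of a TLN $(W,b)$ is a TLN $(W',b')$, again competitive with positive inputs, such that $W'_{[n]}=W$ and $b'_{[n]}=b$.

\begin{theorem}[weighted selection]\label{thm:weighted}
Let $(W,b)$ be a TLN whose fixed points are all regular, and let $\cF\subseteq\FP(W,b)$. There is an extension with $\FP(W',b')=\cF$ and with all fixed points regular if and only if $\idx(\cF)=1$.
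\end{theorem}

For $|\cF|=1$, this is essentially the result of \cite{Bal}, translated by Lemma~\ref{lem:normal}. The proof is in Section~\ref{sec:proof-weighted}.

\subsection{Two examples}

In both examples the parameters are generic. If every node of $G|_\sigma$ has in-degree $d$, we say that $\sigma$ has \emph{uniform in-degree} $d$. In this case $x^\sigma$ equals $1/(d+t)$ on $\sigma$. This gives the survival rule of \cite[Theorem 3.12]{CGM}:
\begin{equation}\label{eq:ufd}
T\text{ spares }\sigma\quad\Leftrightarrow\quad|T\cap\sigma|\le d.
\end{equation}
In particular, a clique is killed exactly by the sets that contain it.

\begin{example}[the square]
Let $G$ be $1\leftrightarrow2\leftrightarrow3\leftrightarrow4\leftrightarrow1$, the clique union of two independent pairs. By \cite[Section 5.3]{CGM}, $\FP(G)$ consists of four $2$-cliques of index $+1$, four $3$-node paths of index $-1$, and the full support, of index $+1$. There are $\binom94=126$ subfamilies with index sum $1$, and each of them can be selected by a weighted extension.

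By Lemma~\ref{lem:nbhd}, a path is killed exactly when one of its two cliques is killed. So a closed family contains a path exactly when it contains both of these cliques. If the family also contains the full support, then it has index sum $1$ only when it contains all four cliques or none. The latter is possible, because $2$-element sets spare the full support. Otherwise the full support is killed by a set of size at least $3$, which also kills two adjacent cliques. It follows that only ten families can be selected by a graph:
\[
\FP(G),\qquad\{1234\},\qquad\{12\},\qquad\{12,\,23,\,123\},
\]
and the rotations of the last two.
\end{example}

The next example shows that $H$ may have to be much larger than $G$.

\begin{example}[exponentially many new nodes]\label{ex:exp}
Take $m\ge2$ disjoint pairs of nodes, join any two nodes from different pairs bidirectionally, and add an isolated node $o$. This graph has $2m+1$ nodes. Choosing one node from each pair gives $2^m$ cliques in $\FP(G)$. Label the nodes of each pair $0$ and $1$, and call such a clique even or odd according to the sum of its labels.

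Let $\cF$ consist of the fixed points that are spared by every even clique $T$. It is closed, and it contains $\{o\}$, all odd cliques, and no even clique. By Theorem~\ref{thm:uniform}, $\cF=\FP(H)$ for some extension $H$. A set containing two even cliques contains both nodes of some pair, and hence contains an odd clique. So each new node of $H$ kills at most one even clique, and $H$ has at least $2^{m-1}$ new nodes.
\end{example}

\section{Graph rules for selection}\label{sec:rules}

In this section the parameters are generic, unless stated otherwise.

\subsection{Unique fixed points}

Following \cite{CGM}, we call $\sigma$ a \emph{permitted motif} if $\sigma\in\FP(G|_\sigma)$. We call it \emph{solitary} if, in addition, $\{\sigma\}$ is closed in $G|_\sigma$. We say that $\sigma\in\FP(G)$ \emph{can be made unique} if $\FP(H)=\{\sigma\}$ for some extension $H$ of $G$. The first rule shows that this depends only on the motif, and not on the rest of $G$.

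\begin{rules}[unique fixed points]\label{rule:unique}
A support $\sigma\in\FP(G)$ can be made unique if and only if it is solitary and $\idx(\sigma)=+1$. In particular, every inclusion-minimal element of $\FP(G)$ with index $+1$ can be made unique.
\end{rules}

\begin{proof}
If $\tau\in\FP(G)$ contains a node $i\notin\sigma$, then $N[i]$ kills $\tau$ and spares $\sigma$, by Lemma~\ref{lem:nbhd}. Every other $\tau\in\FP(G)$ lies in $\FP(G|_\sigma)$. So $\{\sigma\}$ is closed in $G$ if $\sigma$ is solitary or inclusion-minimal.

Conversely, suppose that $\{\sigma\}$ is closed in $G$, and let $\tau\in\FP(G|_\sigma)$ with $\tau\ne\sigma$. Some $T$ kills $\tau$ and spares $\sigma$. If $\tau\in\FP(G)$, this holds by closedness. If not, take $T=N(k)$ for a node $k$ that $\tau$ fails to survive. Replacing $T$ by $T\cap\sigma$ shows that $\sigma$ is solitary. Now apply Theorem~\ref{thm:selection}.
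\end{proof}

For uniform in-degree motifs, both conditions have a simple meaning.

\begin{rules}[uniform in-degree]\label{rule:ufd}
Suppose that $\sigma\in\FP(G)$ has uniform in-degree. Then
\begin{itemize}
\item[(i)] $\sigma$ is solitary if and only if $G|_\sigma$ is strongly connected;
\item[(ii)] $\idx(\sigma)=+1$ if and only if $A_\sigma$ has an odd number of real eigenvalues greater than $-t$, counted with algebraic multiplicity.
\end{itemize}
Thus $\sigma$ can be made unique exactly when both conditions hold.
\end{rules}

\begin{proof}
Let $d$ be the in-degree. Suppose that $G|_\sigma$ is strongly connected and that $\tau\subsetneq\sigma$ supports a fixed point. Some $i\in\tau$ receives an edge from $\sigma\setminus\tau$. The set $N[i]\cap\tau$ therefore has at most $d$ elements. It spares $\sigma$ by \eqref{eq:ufd}, and it kills $\tau$ by Lemma~\ref{lem:nbhd}.

If $G|_\sigma$ is not strongly connected, then some nonempty $\tau\subsetneq\sigma$ receives no edges from $\sigma\setminus\tau$. Setting $x^\sigma$ to zero outside $\tau$ gives a fixed point $x^\tau\le x^\sigma$. Every set that spares $\sigma$ then spares $\tau$, so $\sigma$ is not solitary.

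Finally, $\det(-M_\sigma)=\prod(-\mu-t)$, where $\mu$ runs over the eigenvalues of $A_\sigma$. Nonreal eigenvalues contribute positive factors in conjugate pairs, and a real $\mu$ contributes a negative factor exactly when $\mu>-t$.
\end{proof}

For example, a bidirectional cycle of any length $m\geq3$ can be made unique, since its eigenvalues other than $\pm2$ are all double. The Petersen graph, with bidirectional edges, cannot: its eigenvalues are $3$, $1$ (five times) and $-2$ (four times). An independent set of size three satisfies the condition in (ii), but not the one in (i).

In the uniform in-degree case, the killing sets used in the two proofs meet $\sigma$ in at most $d$ nodes, and they work for every $t$, generic or not. So if both conditions hold and $A_\sigma$ has no eigenvalue in $[-t_1,-t_0]$, then Theorem~\ref{thm:uniform} gives one extension that makes $\sigma$ unique for all $t\in[t_0,t_1]$.

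\subsection{Disjoint unions and the proof of Theorem~\ref{thm:extra}}\label{sec:unions}

\begin{lemma}\label{lem:union}
Let $G$ be the disjoint union of $G_1,\dots,G_m$. For each $j$, let $\cF_j\subseteq\FP(G_j)$ be closed and contain no singleton. Then $\cF_1\cup\dots\cup\cF_m$ is closed in $G$.
\end{lemma}

\begin{proof}
We first claim that each $\sigma\in\cF_j$ has a node $i$ with $x^\sigma(N(i))>\frac12$. If $\sigma$ were an independent set, then $x^\sigma$ would equal $1/t$ on $\sigma$. For $i\in\sigma$ we would get a fixed point $x^{\{i\}}\le x^\sigma$, and closedness would force $\{i\}\in\cF_j$. So $\sigma$ contains an edge $k\to l$, and $x^\sigma_k+tx^\sigma_l\le1$. A node $i\in\sigma$ with the least value of $x_i^\sigma$ thus has $x_i^\sigma\le1/(1+t)$. Hence
\[
x^\sigma(N(i))=1-tx_i^\sigma\ge\frac1{1+t}>\frac12 .
\]

Since $M$ is block diagonal, a fixed point of $G$ is a sum of fixed points of distinct components, and every such sum is a fixed point. Let $\tau\in\FP(G)$ lie in no $\cF_j$. If its part in some $G_j$ is nonempty and is not in $\cF_j$, then closedness of $\cF_j$ gives a set of nodes of $G_j$ that kills $\tau$ and spares all the families. Otherwise, $\tau$ has parts in two different families. The claim gives nodes $i$ and $i'$ in different components such that $N(i)\cup N(i')$ kills $\tau$. By Lemma~\ref{lem:nbhd}, this set spares every fixed point supported in one component.
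\end{proof}

Applying Theorem~\ref{thm:selection} and parity, we obtain a rule for assembling a network from prescribed motifs.

\begin{rules}[prescribed motifs]
Let $G_1,\dots,G_m$ be solitary motifs, each with at least two nodes. There is a graph with exactly $m$ fixed points, whose supports are disjoint and induce $G_1,\dots,G_m$, if and only if the indices of these motifs sum to $1$.
\end{rules}

\begin{proof}[Proof of Theorem~\ref{thm:extra} (extra fixed points)]
Let $s=\idx(\cF)$. By parity, the indices of the new fixed points sum to $1-s$, so there are at least $|1-s|$ of them.

If $\cF$ contains a singleton, then Theorem~\ref{thm:uniform} gives an extension with no new fixed points. Otherwise, consider two oriented graphs. The first is the directed $3$-cycle. The second consists of three independent pairs, with all edges from each pair to the next in cyclic order. Both are strongly connected and have uniform in-degree. The first has the single real eigenvalue $1$, and the second has real eigenvalues $2,0,0,0$. By Rule~\ref{rule:ufd}, they are solitary, with indices $+1$ and $-1$ respectively.

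Add to $G$ a disjoint union of $|1-s|$ copies of the first graph if $s<1$, or of the second if $s>1$. By Lemma~\ref{lem:union}, $\cF$ and the full supports of these copies form a closed family. Its index sum is $1$, so Theorem~\ref{thm:selection} applies.
\end{proof}

\section{Separating fields}\label{sec:fields}

We now turn to the proofs of Theorems~\ref{thm:uniform} and~\ref{thm:weighted}. New nodes that kill the unwanted fixed points confine the activity of the old nodes to a polytope $Q$. In this section we find an additional drive $f(x)$ to the old nodes that is incompatible with the equilibrium conditions everywhere in $Q$. In the next section we build a circuit that, at an equilibrium, either is silent or delivers approximately this drive.

Let $\cM$ be a compact convex set of nonnegative $n\times n$ matrices with no zero column. Let $\cR\subset\RR^n_{\geq 0}$ be a finite set such that
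\[
g(x)=\max_{r\in\cR}\,r\cdot x
\]
is positive for all nonzero $x\ge0$. Put $Q=\{x\ge0\mid g(x)\le1\}$, and call $\{x\in Q\mid g(x)=1\}$ the \emph{wall}. Then $Q$ is an $n$-dimensional polytope. Its boundary consists of the wall and the points of $Q$ with a zero coordinate. We will use two hypotheses:
\begin{itemize}
\item[(H1)] No $M\in\cM$ has an equilibrium on the wall.
\item[(H2)] For some $M\in\cM$, the equilibria in $Q$ are regular and have index sum $1$.
\end{itemize}

\subsection{The degree of a separating field}\label{sec:degree}

\begin{definition}
A continuous map $\xi:\partial Q\to\RR^n$ is a \emph{separating field} if
\begin{itemize}
\item[(S1)] $\xi_i(x)<0$ whenever $x_i=0$, and
\item[(S2)] $\xi(x)\cdot(\one-Mx)>0$ for all $x$ on the wall and all $M\in\cM$.
\end{itemize}
\end{definition}

A separating field is nowhere zero. Its \emph{degree} is the Brouwer degree over $0$ of any continuous extension to $Q$.

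\begin{lemma}\label{lem:degree}
Assume (H1). Then a separating field exists. If $M\in\cM$ and all equilibria of $M$ in $Q$ are regular, with index sum $s$, then every separating field has degree $1-s$.
\end{lemma}

\begin{proof}
Let $x$ be on the wall. By (H1), the compact convex set $\{\one-Mx\mid M\in\cM\}$ is disjoint from the closed convex cone $\{v\ge0\mid v_i=0\text{ for }i\in\supp x\}$. So some vector has positive inner product with the whole set and nonpositive inner product with the whole cone. After subtracting a small positive multiple of $\one$, it satisfies (S1) and (S2) at $x$. At a boundary point off the wall, the vector $-\one$ does so. A vector that satisfies the conditions at one boundary point satisfies them at all nearby ones, and the conditions are convex in the vector. A partition of unity therefore gives a separating field.

Now let $\xi$ be any separating field, and define
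\[
\Phi(x)=\min(x,\one-Mx)
\]
coordinatewise. The zeros of $\Phi$ in $Q$ are the origin and the equilibria of $M$ in $Q$. None is on the wall, so we may take $\eta>0$ less than the minimum of $\|\Phi\|_\infty$ on the wall. Consider the three maps
\[
\xi,\qquad\Phi-\eta(1-g)\one,\qquad\Phi-\eta\one .
\]
We claim that the straight-line homotopies between consecutive maps have no zeros on $\partial Q$. At a boundary point off the wall, some $x_i$ is $0$, and the $i$th coordinates of all three maps are negative. On the wall, the middle map is $\Phi\ne0$. Moreover $\Phi\cdot(\one-Mx)\ge0$, since each term of this sum is nonnegative. Together with (S2), this handles the first homotopy. The choice of $\eta$ handles the second. So $\xi$ has the same degree as $\Phi-\eta\one$.

Near the origin, $\Phi$ is the identity. Near a regular equilibrium with support $\sigma$, we have $\Phi_i=1-(Mx)_i$ for $i\in\sigma$ and $\Phi_i=x_i$ otherwise. This is an affine map with determinant $\det(-M_\sigma)$, which has sign $-\idx(\sigma)$. For small $\eta$, the equation $\Phi=\eta\one$ thus has one solution near each of these finitely many zeros, and by compactness it has no other solutions in $Q$. The solutions satisfy $x\ge\eta\one$ and $g(x)<1$, so they are interior to $Q$. Summing the signs of the determinants gives $1-s$.
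\end{proof}

Theorem~\ref{thm:parity} follows at once. Take $\cM=\{M\}$ and $\cR=\{\one/K\}$, with $K$ so large that $\one\cdot Mx>n$ whenever $x\geq 0$ and $\one\cdot x\ge K$. Then all equilibria lie in $Q$ and off the wall, and the constant field $-\one$ is separating and has degree $0$.

\subsection{The feedback function}

We use Hopf's theorem in the following form \cite[Section 3.6]{GP}: a continuous map from the boundary of an $n$-dimensional ball to $\RR^n\setminus\{0\}$ that has degree $0$ extends to a continuous map from the ball to $\RR^n\setminus\{0\}$.

\begin{proposition}[feedback]\label{prop:feedback}
Assume (H1) and (H2). There exist $\gamma>0$ and a continuous function $f:Q\to\RR^n_{\ge0}$, vanishing on the wall, with the following property. If $M\in\cM$, $x\in Q$ and $|u-f(x)|<\gamma$, then it is impossible that
\begin{equation}\label{eq:old}
Mx+u\le\one,\quad\text{with equality on }\supp x.
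\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:degree}, there is a separating field $\xi$ of degree $0$. Extend it to a nowhere-zero field on $Q$, and normalize so that $|\xi|=1$. Choose $0<\beta<\frac14$ so that $|g(x)\one-Mx|<\frac12$ whenever $x\in Q$, $g(x)\le\beta$ and $M\in\cM$. Define
\[
\nu(x)=\xi\Big(\frac{x}{\max\{g(x),\beta\}}\Big),\qquad f(x)=(1-g(x))\,(\one-\nu(x)).
\]
Then $f$ is continuous and nonnegative, and it vanishes on the wall. By (S1), $\nu_i(x)<0$ whenever $x_i=0$. Since $|\nu|=1$,
\begin{equation}\label{eq:margin}
\nu(x)\cdot\big(\one-Mx-f(x)\big)=\nu(x)\cdot\big(g(x)\one-Mx\big)+\big(1-g(x)\big).
\end{equation}
If $g(x)\ge\beta$, then $\hat x=x/g(x)$ is on the wall. The first term on the right is $g(x)\,\xi(\hat x)\cdot(\one-M\hat x)>0$, and the second is nonnegative. If $g(x)\le\beta$, the right side exceeds $-\frac12+\frac34$. So \eqref{eq:margin} has a positive minimum $\gamma$ on $Q\times\cM$.

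If $|u-f(x)|<\gamma$, it follows that $\nu(x)\cdot(\one-Mx-u)>0$. But \eqref{eq:old} says that $\one-Mx-u$ is nonnegative and vanishes on $\supp x$. This would give $\nu(x)\cdot(\one-Mx-u)\le0$.
\end{proof}

\section{Feedback circuits}\label{sec:circuits}

\subsection{A weighted circuit}

In this subsection we assume (H1) and (H2), and also that $\cR$ contains the standard basis vectors. Thus $Q\subseteq[0,1]^n$, and all coordinates are less than $1$ off the wall. Take $f$ and $\gamma$ from Proposition~\ref{prop:feedback}. By uniform continuity, there is a finite nonempty set $\Gamma\subset Q$ such that
\begin{equation}\label{eq:grid}
|f(p)-f(x)|<\gamma/2\quad\text{whenever $x\in Q$ and $p$ is a point of $\Gamma$ nearest to $x$.}
\end{equation}
Choose $\kappa>0$ with $3n\kappa<1$ and $n\kappa\max_Q|f|<\gamma/2$.

We enlarge each $M\in\cM$ to a matrix $P$, using one symbol for a unit and for its activity. The old units are $x_1,\dots,x_n$. The new units are $w_r$ for $r\in\cR$, then $y_i,q_i,a_i$ for $0\le i\le n$, and $z_p$ for $p\in\Gamma$. Write $x_0=0$ and $Z=\sum_pz_p$. The rows of $P$ are defined by the following drives.
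\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l}
\text{unit}&\text{drive}\\ \hline
x_i&(Mx)_i+u_i,\quad\text{where } u=\sum_p z_pf(p)\\
w_r&r\cdot x\\
y_i&x_i+a_i\\
q_i&\sum_r w_r+Z+\kappa\sum_{j\ne i}y_j\\
a_i&q_i\\
z_p&y_0+\kappa\,\ell_p(a)
\end{array}
\]
Here $\ell_p(a)=2\sum_{i=1}^n(1-p_i)a_i+(n-|\one-p|^2)\,a_0$. This linear form has nonnegative coefficients and is at most $3n$ on $[0,1]^{n+1}$. Moreover,
\begin{equation}\label{eq:nearest}
\ell_p(a)=n+|\one-x|^2-|x-p|^2\qquad\text{if }a_i=1-x_i\text{ for }0\le i\le n.
\end{equation}

The $w$ units confine $x$ to $Q$. The loop $y\to q\to a\to y$ records $x$ in the $a$ units, and the $z$ units then look up $f$ at a nearest point of $\Gamma$. Selecting a nearest point by a best response is a familiar device in game theory; see, for example, \cite{MT}.

The matrix $P$ is nonnegative and has no zero column, and only its old block depends on $M$. The nonzero entries outside the old block are of the types
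\begin{equation}\label{eq:pattern}
x\to w,y;\qquad w\to q;\qquad y\to q,z;\qquad q\to a;\qquad a\to y,z;\qquad z\to x,q.
\end{equation}
No type occurs together with its reverse, and none joins two units of the same kind.

\begin{proposition}[silent circuit]\label{prop:circuit}
For each $M\in\cM$, the equilibria of $P$ are exactly the equilibria of $M$ in $Q$, with all new units silent. At each of them, every new unit has drive less than $1$.
\end{proposition}

\begin{proof}
An equilibrium $x$ of $M$ in $Q$ is off the wall, by (H1). When the new units are silent, their drives are $r\cdot x$, $x_i$ or $0$, all less than $1$. So $x$ is an equilibrium of $P$.

Conversely, consider any equilibrium of $P$. Since all drives are at most $1$, we have $x\in Q$, $a_i\le1$, $Z\le1$ and $y_0\le1$. The conditions at the old units are \eqref{eq:old}.

\smallskip
\noindent\emph{Claim. Suppose that $y_l>0$ for some $l$ with $x_l<1$. Then $a_i=1-x_i$ for all $i$. If, in addition, $x$ is off the wall, then $Z\ge1-n\kappa$.}
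\smallskip

Since $y_l$ is active, $a_l=1-x_l>0$. Since $a_l$ is active, $q_l=1$. So $q_l$ is active, and its drive is the largest among the $q_i$. The drive of $q_i$ is a quantity independent of $i$, minus $\kappa y_i$. Hence $y_l=\min_iy_i$. Every $y_i$ is therefore active, which gives $a_i=1-x_i$ for all $i$. If $x$ is off the wall, then all $w_r$ are silent and all $x_i<1$. The same argument then applies to every index, so all $y_i$ equal $y_0$ and all $q_i$ are active. The drive of $q_0$ gives $Z=1-n\kappa y_0\ge1-n\kappa$, proving the claim.

Suppose that $Z>0$. Some $z_p$ has drive $1$, so $y_0\ge1-3n\kappa>0$, and the claim applies with $l=0$. The active $z_p$ maximize $\ell_p(a)$, so by \eqref{eq:nearest} they correspond to points of $\Gamma$ nearest to $x$. By \eqref{eq:grid},
\[
|u-Zf(x)|<\gamma/2.
\]
If $x$ is on the wall, then $f(x)=0$. If not, then $1-n\kappa\le Z\le1$. In both cases $|Zf(x)-f(x)|<\gamma/2$. Hence $|u-f(x)|<\gamma$, contradicting Proposition~\ref{prop:feedback}.

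So $Z=0$ and $u=0$. By \eqref{eq:old}, $x$ is zero or an equilibrium of $M$, and so it is off the wall. Thus all $w_r$ are silent. By the claim, all $y_i$ are silent as well, since $Z<1-n\kappa$. The $q_i$ now have drive $0$ and are silent, and then so are the $a_i$. Since an equilibrium is nonzero, $x\ne0$.
\end{proof}

The circuit does not need to be tuned exactly.

\begin{lemma}[perturbation]\label{lem:perturb}
There is an $\eta>0$ with the following property for all $M\in\cM$. If $P'$ is nonnegative, agrees with $P$ in the old columns, and is entrywise within $\eta$ of $P$, then $P'$ and $P$ have the same equilibria.
\end{lemma}

\begin{proof}
Equilibria with all new units silent depend only on the old columns, so it suffices to rule out the others. If no $\eta$ works, there are matrices $P'_m$ converging to the matrix $P$ of some $M\in\cM$, with equilibria $v_m$ in which a fixed new unit $\alpha$ is active. The $v_m$ are bounded, because $P'_mv_m\le\one$ and $P$ has no zero column. A limit point $v\ge0$ satisfies $Pv\le\one$, with equality on $\supp v$ and at $\alpha$. In particular $v\neq0$. So $v$ is an equilibrium of $P$ at which a new unit has drive $1$, contradicting Proposition~\ref{prop:circuit}.
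\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform} (uniform selection)}\label{sec:proof-uniform}

To turn $P$ into a graph, we replace each new unit by a long directed cycle. As in \cite{CGM}, we say that the rest of a graph is \emph{simply-added} to a set $B$ if each node outside $B$ sends edges to all of $B$ or to none of it.

\begin{lemma}[cycles]\label{lem:cycle}
Suppose that $B$ induces a directed cycle in $H$, and that the rest of $H$ is simply-added to $B$. Then every fixed point $v$ of $H$ is constant on $B$.
\end{lemma}

\begin{proof}
Number $B$ cyclically. The drive of $j\in B$ is $e+v_{j-1}+tv_j$, where $e$ does not depend on $j$. If $v_{j-1}=0<v_j$, then $1=e+tv_j<e+v_j$, so node $j+1$ has drive greater than $1$. Hence the nodes of $B$ are all silent or all active. In the second case $v_{j-1}+tv_j$ is constant, so the differences $\Delta_j=v_j-v_{j-1}$ satisfy $\Delta_{j-1}=-t\Delta_j$. Going around the cycle and using $0<t<1$, we get $\Delta_j=0$.
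\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
There are two cases.

\smallskip
\noindent\emph{Case 1: $\cT$ contains every singleton.}
A fixed point with support $\{i\}$ has $x_i=1/t>1$. So $\cF$ contains no singleton, and $\idx(\cF)=1$ by (b). Let $\cM=\{A+tI\mid t_0\le t\le t_1\}$, and let $\cR$ consist of the indicator vectors of the members of $\cT$. The fixed points in $\cF$ have $g<1$, and by (a) all others have $g>1$. Thus (H1) and (H2) hold, and we can form $P$. The entries $P_{\alpha i}$, for $\alpha$ new and $i$ old, are all $0$ or $1$.

Let $K$ be the largest entry in the new columns of $P$, and let $L\ge3$ be an integer with $2K/L<\eta$, where $\eta$ is from Lemma~\ref{lem:perturb}. For each new unit $\alpha$, add to $G$ a directed cycle $B_\alpha$ of length $L$. For an old unit $i$, put $B_i=\{i\}$. Then add the following edges.
\begin{itemize}
\item If $i$ is old, $\alpha$ is new and $P_{\alpha i}=1$, then $i$ sends an edge to every node of $B_\alpha$.
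\item If $\beta$ is new and $\alpha\ne\beta$ is any unit, choose $\lfloor LP_{\alpha\beta}/K\rfloor$ nodes of $B_\beta$. Each of them sends an edge to every node of $B_\alpha$.
\end{itemize}
The resulting graph $H$ does not depend on $t$. By \eqref{eq:pattern}, it has no new bidirectional edges.

The rest of $H$ is simply-added to each new cycle, so every fixed point of $H$ is constant on these cycles, by Lemma~\ref{lem:cycle}. Consider a vector with value $v_i$ at each old node $i$ and value $Kv_\beta/L$ on each new cycle $B_\beta$. Every node of $B_\alpha$ has drive $(P'v)_\alpha$, where $P'$ agrees with $P$ in the old columns and, for new $\beta$,
\[
P'_{\alpha\beta}=\frac KL\Big\lfloor\frac{LP_{\alpha\beta}}K\Big\rfloor\quad(\alpha\ne\beta),\qquad P'_{\beta\beta}=\frac{K(1+t)}L .
\]
So the fixed points of $H$ correspond to the equilibria of $P'$. Since $P_{\beta\beta}=0$, the matrix $P'$ is entrywise within $2K/L$ of $P$. Lemma~\ref{lem:perturb} and Proposition~\ref{prop:circuit} give $\FP(H)=\cF$.

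\smallskip
\noindent\emph{Case 2: $\{i\}\notin\cT$ for some $i$.}
Then $x_i^\sigma\ge1$ for some $\sigma\in\cF$ and some $t\in[t_0,t_1]$. In particular, no member of $\cT$ contains $i$. If $i\to j$ in $G$, then at this fixed point $j$ has drive at least $1+tx_j^\sigma$. So $j$ is silent and has drive $1$, contradicting regularity. Hence $i$ is a sink of $G$.

By regularity, each $x^\sigma$ depends continuously on $t$. So there is a $\rho>0$ such that $x^\sigma(T)\le1-\rho$ for all $\sigma\in\cF$, $T\in\cT$ and $t\in[t_0,t_1]$. For each $T\in\cT$, add a directed cycle $B_T$ of length $L>\max\{2,2/\rho\}$. Each of its nodes receives edges from all of $T$ and sends an edge to $i$. This gives an extension $H$ with no new bidirectional edges.

Take a fixed point of $H$, and let $x$ be its restriction to the old nodes. The drives on the cycles show that $x(T)\le1$ for all $T\in\cT$. Let $x'$ be obtained from $x$ by setting $x_i$ to $0$. Since $i$ is a sink and the new nodes send no edges to other old nodes, $x'$ is zero or a fixed point of $G$. Also $x'(T)=x(T)\le 1$ for all $T\in\cT$. By (a), $x'$ is zero or belongs to $\cF$, and so $x(T)\le1-\rho$ for all $T\in\cT$.

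If a node of $B_T$ were active, then by Lemma~\ref{lem:cycle} all nodes of $B_T$ would have value $(1-x(T))/(1+t)>\rho/2$. The drive of $i$ would exceed $L\rho/2>1$, which is impossible. So all new nodes are silent. The fixed points of $H$ are therefore those of $G$ that no member of $\cT$ kills, and $\FP(H)=\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weighted} (weighted selection)}\label{sec:proof-weighted}

\begin{proof}
Necessity follows from parity. For sufficiency, put $C=\diag(b)^{-1}(I-W)$ and $M=cJ-C$, with $c$ so large that all entries of $M$ exceed $1$. Every equilibrium of $M$ then has all coordinates less than $1$.

For $\tau\in\FP(W,b)\setminus\cF$, define $r_j=\frac1{|\tau|}\sum_{i\in\tau}M_{ij}$ for $j\in\tau$, and $r_j=0$ otherwise. All entries of $r$ are less than $c$, because $M_{ij}\le c$ and $M_{jj}<c$. Every equilibrium $x$ satisfies
\[
r\cdot x\le\frac1{|\tau|}\sum_{i\in\tau}(Mx)_i\le1.
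\]
Equality holds throughout exactly when $\supp x\subseteq\tau$ and $M_\tau x_\tau=\one$, that is, when $x=x^\tau$. Multiplying $r$ by a factor slightly greater than $1$, we obtain a vector $r^\tau$ with entries less than $c$, such that $r^\tau\cdot x^\tau>1$ and $r^\tau\cdot x<1$ at all other equilibria.

Let $\cM=\{M\}$, and let $\cR$ consist of the $r^\tau$ and the standard basis vectors. Then (H1) and (H2) hold. By Proposition~\ref{prop:circuit}, the equilibria of $P$ are those in $\cF$, and they are regular. Multiply the new columns of $P$ by a small positive factor, so that their entries are less than $c$. This only rescales the new variables, so the equilibria are unchanged. The matrix $C'=cJ-P$ is nonnegative, has positive diagonal, and has old block $C$. Set
\[
b'_\alpha=1/C'_{\alpha\alpha},\qquad W'=I-\diag(b')\,C'.
\]
Then $(W',b')$ is an extension of $(W,b)$, and Lemma~\ref{lem:normal} shows that it has the required fixed points.
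\end{proof}

\section{Discussion}

For generic parameters, we have shown that single-node survival rules and parity decide which fixed points of a CTLN can be kept to the exclusion of all others. They also decide how many new fixed points are unavoidable when exact selection fails for a closed family. A question about all extensions of a graph, of any size, is thus reduced to a finite computation on the graph itself.

Several questions remain. The first concerns size. Our use of Hopf's theorem gives no explicit bound on the number of new nodes. Example~\ref{ex:exp} rules out a polynomial bound for general families, but we do not know whether one holds for making a single fixed point unique.

The second concerns parameters. Theorem~\ref{thm:uniform} covers compact ranges of $\delta/\varepsilon$, but the margin $(1-t)x_i$ in Lemma~\ref{lem:nbhd} vanishes as $\delta/\varepsilon\to\infty$. We do not know whether one graph $H$ can always serve the whole legal range when the hypotheses hold throughout it.

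Finally, our results concern fixed points only. The new neurons are strictly below threshold near each retained fixed point, so its stability is unchanged. Elsewhere they may take part in limit cycles or other dynamic attractors. It would be interesting to know when a family of stable fixed points can be made to attract almost every trajectory.

\end{document}
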